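# Attitude and Gyro Bias Estimation from Inertial, Magnetic and Barometric Measurements Without Excitation, Below a Sharp Bias–Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The barometer-aided attitude observer of Tchonkeu, Berkane and Hamel converges almost globally if the gyroscope is unbiased and the motion is uniformly observable. The second assumption fails in hover and in straight flight.

This paper replaces both assumptions by one inequality. Let $B>0$ and $V$ be known bounds on a constant gyro bias and on the speed, and let $\kappa$ be the cosine of the magnetic dip angle. Suppose also that bounds on the specific force and the angular rate are known. If $2BV<g\kappa$, a finite-dimensional hybrid observer recovers attitude, gyro bias, altitude and vertical velocity from any initial estimate, with no excitation. Under sensor errors of unknown size $d$, the attitude error is $O(1/t+\sqrt d)$ and the bias error is $O(1/t^2+d)$. If $d=0$ and the motion is uniformly observable, convergence is exponential.

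When the force and rate bounds are at least $3g$ and $B$, these worst-case orders are optimal and the inequality is necessary. For $2BV\ge g\kappa$, two admissible flights with different biases produce identical measurements.

## I. Introduction

An accelerometer indicates the vertical only when the vehicle carrying it does not accelerate. Observers that estimate attitude and gyro bias from two measured directions [3], [4] therefore lose exactness during maneuvers. Exactness can be restored with a GNSS velocity measurement [5], [6], but that measurement is not always available.

Tchonkeu, Berkane and Hamel [1], [2] proposed to use a barometer instead. Their main result [1, Theorem 1] gives almost-global asymptotic stability for a Riccati observer followed by a complementary filter. It assumes an unbiased gyroscope, and biases are left as an open problem. It also assumes uniform observability (UO), which fails for every flight confined to a vertical plane. Related observers for scalar measurements need excitation as well. The one in [7] estimates the gyro bias locally, and the one in [8] is almost global but has no bias state.

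Another line of work averages the accelerometer signal in a nearly inertial frame [9], [10]. At bounded speed, a long average points along gravity. A fixed averaging time leaves a residual error, however, and it cannot be lengthened indefinitely while an unknown bias rotates the frame.

We show that the averaging time and the accuracy of the bias estimate can be increased together, provided that $2BV<g\kappa$. For a dip angle of $60^\circ$ and $B=0.05$ rad/s, this allows speeds up to $49$ m/s. Under this inequality, and with known bounds on the motion, Theorem 1 improves [1, Theorem 1] in four respects:

- No observability or excitation condition is needed for convergence.
- An unknown constant gyro bias is estimated, exactly in the absence of other sensor errors.
- Convergence holds from every initial estimate, with a uniform rate and a bound on the effect of sensor errors.
- On noise-free flights satisfying the UO hypothesis of [1], all errors, including the bias error, decay exponentially.

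The speed limit is an assumption that [1] does not make. Theorem 2 shows that it cannot be avoided once a bias is admitted, even on uniformly observable flights. The design has two further costs. Its estimates jump, and its tilt estimate depends on the magnetometer.

Several ingredients come from earlier work. Besides averaging, we use event-triggered batch least squares [11], switching through a prescribed list of candidates [13], and a Kalman filter linearized about a globally convergent estimate [14]. Data-dependent windows with square-root accuracy appear in numerical differentiation [12]. The main new steps are the excitation-free error estimate of Lemma 2, which holds up to the sharp limit, and the correction step built on it.

Section II fixes notation and Section III states the problem. Section IV presents the observer and its guarantees, Section V gives the matching impossibility results, and Section VI concludes. The proofs are in the appendices.

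## II. Preliminary Material

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. We write $x^\times y=x\times y$, and $\operatorname{sat}_r$ denotes the projection onto the closed ball of radius $r$ centered at the origin.

The unit vector $e_3$ points down. The known unit vector $m$ is the direction of the magnetic field in the inertial frame, and we assume $\kappa:=|m\times e_3|>0$. Put
$$s=m^\top e_3,\qquad u_1=(e_3-sm)/\kappa,\qquad u_2=m\times u_1 .$$
Then $(u_1,u_2,m)$ is a right-handed orthonormal basis, $e_3=sm+\kappa u_1$, and $u_2$ is horizontal.

Rotations preserve cross products, and $e_3$, $m$, $m\times e_3$ form a basis. Hence, for a constant $c$ depending only on $\kappa$,
$$\|X-Y\|\le c\big(|(X-Y)e_3|+|(X-Y)m|\big),\qquad X,Y\in\mathrm{SO}(3).\tag{1}$$
Let $\mathcal W(p,q)\in\mathrm{SO}(3)$ minimize Wahba's cost $|X^\top e_3-p|^2+|X^\top m-q|^2$ [15], with ties broken by a fixed measurable rule. Comparing its cost with that of any $R\in\mathrm{SO}(3)$ and using (1) gives, with a larger $c$,
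$$\|\mathcal W(p,q)-R\|\le c\big(|p-R^\top e_3|+|q-R^\top m|\big).\tag{2}$$

Let $A(t)$ be bounded and piecewise continuous, and let $C$ be constant. The pair $(A,C)$ is *uniformly observable* if there are $\delta,\bar\mu>0$ such that every solution of $\dot\xi=A\xi$ satisfies
$$\int_t^{t+\delta}|C\xi|^2\ge\bar\mu|\xi(t)|^2\qquad\text{for all }t\ge0 .$$
The Riccati equation
$$\dot P=AP+PA^\top-PC^\top CP+I,\qquad P(0)>0,\tag{3}$$
has a positive definite solution for all $t\ge0$. On a bounded interval, this solution is bounded in terms of the interval, $P(0)$ and $\sup\|A\|$. We use the classical fact that, under UO, $p_1I\le P(t)\le p_2I$ for all $t\ge0$, with constants $p_1,p_2>0$ (see [16]).

## III. Problem Description

The attitude $R$, the inertial velocity $v$ and the altitude coordinate $h$ satisfy
$$\dot R=R\omega^\times,\qquad \dot v=Ra+ge_3,\qquad \dot h=v_h:=e_3^\top v .$$
The gyroscope, accelerometer, magnetometer and barometer provide
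$$\omega_y=\omega+b+n_\omega,\quad a_y=a+n_a,\quad y_m=R^\top m+n_m,\quad y_b=h+n_b,$$
where the bias $b$ is constant and unknown. All signals are piecewise continuous. The tilt is $z=R^\top e_3$.

Let $B,V,\bar a,\bar\omega>0$ be known. We choose the units of time and length so that
$$g=1,\qquad \bar\omega+2B\le 1/100 .$$
This choice does not affect the dimensionless number $BV/g$. A flight is *admissible at noise level* $d\in[0,1]$ if, at all times,
$$|b|\le B,\quad |v|\le V,\quad |a|\le\bar a,\quad|\omega|\le\bar\omega,\quad |n_\omega|,|n_a|,|n_m|,|n_b|\le d.\tag{4}$$
The observer does not know $d$. The objective is to estimate $(R,b,h,v_h)$ on every admissible flight under the condition
$$2BV<g\kappa.\tag{5}$$

We call a flight *uniformly observable* if the system
$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=a^\top\xi_3,\qquad\dot\xi_3=-\omega\times\xi_3,\tag{6}$$
with output $\xi_1$, is UO. This is the hypothesis of [1, Theorem 1]. We need it only for the exponential rate.

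## IV. Proposed Observer Design

The observer has two stages. The first estimates attitude and bias from the IMU, the magnetometer and the speed limit. The second uses the barometer to refine this estimate when the motion permits.

There are two design parameters, a number $K\ge1$ and an integer $N\ge2$. Constants denoted by $c$, or implied by $O(\cdot)$ in the proofs, depend only on $B,V,\bar a,\bar\omega,\kappa$. Constants denoted by $c_K$ may also depend on $K$, but not on $N$ or $d$. Both may change from line to line.

### A. Event-Triggered Attitude and Bias Observer

#### 1) Propagation and Consistency Test

The estimates start from any $\hat R(0)\in\mathrm{SO}(3)$ and any $\hat b(0)$ with $|\hat b(0)|\le B$. Between updates,
$$\dot{\hat R}=\hat R(\omega_y-\hat b)^\times,\qquad\dot{\hat b}=0,\qquad\dot\nu=\hat Ra_y+e_3,\qquad\mu:=\hat Ry_m.\tag{7}$$
Time is divided into *epochs* and *alignments*, beginning with an epoch. At the start of each, $\nu$ is reset to zero. Within each, time is measured from its start and is called the *age*.

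Let $r_j=\mu(j)-\mu(j-1)$ for $j\ge1$. At each integer age $k\ge1$ of an epoch, the observer tests whether
$$\sup_{[0,k]}|\nu|\le K,\qquad \sup_{[0,k]}|\mu-m|\le\frac Kk,\qquad\max_{1\le j\le k}|r_j|\le\frac K{k^2}.\tag{8}$$
The *length* $\tau$ of the epoch is the first age at which the test fails, with $\tau=\infty$ if it never does.

#### 2) Alignment and Correction

Fix a list of $J$ points of the ball $\{|b|\le B\}$ such that every point of the ball is within $N^{-2}$ of one of them.

*If $\tau<N$, an alignment follows.* The estimate $\hat b$ is replaced by the next point of the list, in cyclic order, and (7) runs for $N$ time units without tests. Then
$$\hat R\leftarrow\mathcal W\big(\hat R^\top(e_3-\nu/N),\,y_m\big),\tag{9}$$
and a new epoch starts.

*If $N\le\tau<\infty$, a correction is applied.* Let $j_*$ be the first integer $j\in[1,\tau-1]$ with $|y_m(j)-y_m(1)|\ge1/2$, and let $j_*=1$ if there is none. Define
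$$\chi(t)=-\frac1\kappa u_2^\top\Big(\nu(t)+s\int_0^t\mu\Big),\qquad r_0=\frac6{\tau^2}\chi(\tau)-\frac{12}{\tau^3}\int_0^\tau\chi,$$
$$H_0=m^\top\!\int_0^\tau\varrho\hat R\,dt,\qquad \varrho(t)=\frac{6t(\tau-t)}{\tau^3},\qquad H_j=-m^\times\!\int_{j-1}^j\hat R\,dt\quad(j\ge1).$$
Stack $H_0,H_1,H_{j_*}$ into $H\in\mathbb R^{7\times3}$, and $r_0,r_1,r_{j_*}$ into $r\in\mathbb R^7$. With $H^\dagger$ the pseudoinverse, compute
$$\hat\beta=H^\dagger r,\qquad\hat\vartheta=\frac{\chi(\tau)}\tau+\frac1\tau m^\top\Big(\int_0^\tau t\hat R\,dt\Big)\hat\beta,\qquad\hat\psi=\hat\vartheta m+m\times\mu(\tau).\tag{10}$$
A new epoch starts at once from
$$\hat R\leftarrow\exp(-\hat\psi^\times)\hat R,\qquad\hat b\leftarrow\operatorname{sat}_B(\hat b+\hat\beta).\tag{11}$$

All weights in these integrals are polynomials in $t$. The stage therefore needs only a fixed number of integrators, running maxima, counters and stored samples, however long the epoch is.

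#### 3) Accuracy Analysis

Define the errors $E=\hat RR^\top$ and $\beta=b-\hat b$, so that $|\beta|\le2B$. Between updates,
$$\dot E=\big(\hat R(\beta+n_\omega)\big)^\times E=E\big(R(\beta+n_\omega)\big)^\times,\qquad\mu=Em+\hat Rn_m,\tag{12}$$
$$\frac d{dt}(\nu-Ev)=(I-E)e_3-\dot Ev+\hat Rn_a.\tag{13}$$
In particular, $\|\dot E\|\le|\beta|+d$. Put $M=\lfloor d^{-1/2}\rfloor$, with $M=\infty$ if $d=0$.

**Lemma 1.** *Consider a subinterval of an epoch with integer endpoints and length $n\ge2$, on which $\|E-I\|+d\le1/100$. Define $j_*$ and the $H_j$ for this interval as above, with $n$ in place of $\tau$ and any probability density in place of $\varrho$. Then*
$$|\xi|\le3\big(|H_0\xi|+|H_1\xi|+|H_{j_*}\xi|\big)\qquad\text{for all }\xi\in\mathbb R^3.$$

*Proof:* See Appendix A.

This bound holds whatever the rotation of the vehicle. If the field direction moves in the body frame, two magnetometer increments determine the bias. If it does not, the component of the bias that the magnetometer misses accumulates as a rotation about $m$, and $r_0$ measures it.

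**Lemma 2.** *Assume (5). Suppose that the test (8) is passed at age $k$ of an epoch, and let $n=\min\{k,M\}$. Then, at all ages up to $k+1$ and before any update,*
$$\|E-I\|\le c_K/n,\qquad|\beta|\le c_K/n^2 .$$

*Proof:* See Appendix B.

Lemma 2 does not assume that the errors are small to begin with. It is the only place where (5) is used directly.

Given $\Gamma\ge1$, call an estimate *$\ell$-accurate* if $\|E-I\|\le\Gamma/\ell$ and $|\beta|\le\Gamma/\ell^2$.

**Lemma 3.** *Assume (5). There is $\Gamma\ge1$, independent of $K$ and $N$, with the following property. For each $K$ there is $c_1\ge1$ such that, if $N$ is large enough in terms of $K$ and $M\ge N$, then:*

*(a) An alignment performed with $|\beta|\le N^{-2}$ produces an $N$-accurate estimate.*

*(b) A correction produces a $\tau$-accurate estimate if $\tau\le M$, and an $(M/c_1)$-accurate estimate if $\tau>M$.*

*(c) If $K\ge(16+6V)\Gamma$, an epoch that starts from an $\ell$-accurate estimate, with $1\le\ell\le M$, has length greater than $2\ell$.*

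*Proof:* See Appendix C.

Epoch lengths thus at least double until they reach the order $d^{-1/2}$.

### B. Barometer-Aided Refinement

#### 1) Riccati Observer

During an epoch, let $L(t)$ be the largest of $1$, the current age, and the length of the preceding epoch, if there is one. During an alignment, let $L=1$. Note that $L(t)\le\max\{1,t\}$.

Put $\hat z=\hat R^\top e_3$ and $m_{\mathcal B}=R^\top m$. For $x=(h,v_h,z,m_{\mathcal B},b)\in\mathbb R^{11}$, define $Cx=(h,m_{\mathcal B})$ and
$$F(t,x)=\begin{bmatrix}v_h\\ 1+a_y^\top z\\ -(\omega_y-\hat b)\times z+(b-\hat b)\times\hat z+\operatorname{sat}_{1/L}(b-\hat b)\times(z-\hat z)\\ -(\omega_y-b)\times y_m\\ 0\end{bmatrix}.$$
If $d=0$ and $|\beta|\le1/L$, the true state satisfies $\dot x=F(t,x)$ exactly. Without the saturated term, $F$ is affine in $x$. Let $A(t)$ be the matrix of that affine map. The second stage is
$$\dot{\check x}=F(t,\check x)+PC^\top\big((y_b,y_m)-C\check x\big),\qquad\check R=\mathcal W(\check z,y_m),\tag{14}$$
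where $P$ solves (3) and $\check x(0)$ is arbitrary. Since $F$ is locally Lipschitz with linear growth in $x$, the solution exists for all time.

#### 2) Observability Analysis

Let $A^\star(t)$ be the matrix $A(t)$ evaluated with $d=0$, $\hat b=b$ and $\hat z=z$.

**Lemma 4.** *If an admissible flight is uniformly observable, then the pair $(A^\star,C)$ is UO.*

*Proof:* See Appendix D.

#### 3) Output and Main Result

The refined estimate is accepted only when it is close to the first-stage estimate:
$$(R^o,b^o)=\begin{cases}(\check R,\check b)&\text{if }\|\check R-\hat R\|\le N/L\text{ and }|\check b-\hat b|\le N/L^2,\\(\hat R,\hat b)&\text{otherwise.}\end{cases}\tag{15}$$
Altitude and vertical velocity are estimated by
$$\dot h^o=v_h^o+2(y_b-h^o),\qquad\dot v_h^o=1+e_3^\top R^oa_y+(y_b-h^o).\tag{16}$$
Write $e_h=|h^o-h|+|v_h^o-v_h|$.

**Theorem 1.** *Assume $2BV<g\kappa$. Choose $K$ sufficiently large and then $N$ sufficiently large, the thresholds depending only on $B,V,\bar a,\bar\omega,\kappa$ and, for $N$, on $K$. Then the observer (7)–(11), (14)–(16) has the following properties.*

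*(i) There is a constant $\bar c$ such that, for every $d\in[0,1]$, every flight admissible at level $d$, every initial estimate and all $t\ge0$,*
$$\|R^o-R\|\le\bar c\Big(\frac1{1+t}+\sqrt d\Big),\qquad|b^o-b|\le\bar c\Big(\frac1{(1+t)^2}+d\Big),$$
$$e_h(t)\le\bar c\Big(\frac1{1+t}+\sqrt d+e_h(0)e^{-t/2}\Big).$$

*(ii) If $d=0$, the errors are also stable. For a fixed $P(0)$, they remain arbitrarily small for all $t\ge0$ when the initial errors of (7), (14) and (16) are small enough.*

*(iii) If $d=0$ and the flight is uniformly observable, the errors in (i) converge to zero exponentially from every initial estimate.*

*Proof:* See Appendix E.

Part (i) covers hover, straight flight and arbitrary maneuvers with the same constant. It has no exceptional set of initial attitudes. The topological obstruction to global convergence on $\mathrm{SO}(3)$ does not apply, because the estimate is allowed to jump.

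## V. Limits of Estimation

In this section, an estimator is any rule that computes estimates at time $t$ from the four sensor signals on $[0,t]$. It may have unlimited memory and may know $d$.

**Theorem 2.** *Let $\bar a\ge3g$ and $\bar\omega\ge B$.*

*(i) If $2BV\ge g\kappa$, there are two admissible noise-free flights with identical measurements for all $t\ge0$ and*
$$|b^+-b^-|=2B,\qquad\|R^+(t)-R^-(t)\|=2|\sin Bt| .$$
*If $2BV>g\kappa$, both flights can be chosen uniformly observable.*

*(ii) For any $B,V>0$ there is $c>0$ such that the following holds for all sufficiently large $t$ and all sufficiently small $d\ge0$. Over the flights admissible at level $d$, every estimator has, at time $t$, worst-case attitude error at least $c(1/t+\sqrt d)$ and worst-case bias error at least $c(1/t^2+d)$.*

*Proof:* See Appendix F.

For such $\bar a$ and $\bar\omega$, an estimator that converges on all admissible noise-free flights therefore exists if and only if $2BV<g\kappa$. The basic obstruction is a pair of mirror-image circular flights in the plane normal to the magnetic field.

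## VI. Conclusion

For a vehicle with known bounds on its motion and gyro bias, the inequality $2BV<g\kappa$ replaces both the observability hypothesis and the zero-bias hypothesis of [1]. Under the conditions of Theorem 2, neither this limit nor the worst-case orders in $t$ and $d$ can be improved.

The results are theoretical, and no simulations or flight tests are reported. The constants have not been optimized, and the search through the candidate list can be long. A faster acquisition procedure is the main step toward practical use. An accelerometer bias is treated here as part of $d$, since at rest it cannot be separated from a small rotation about $m$.

## Appendix A: Proof of Lemma 1

Let $|\xi|=1$ and $q=\hat R^\top m$. On the interval, $|q-y_m|=|m-\mu|\le0.01$ and $\|\dot{\hat R}\|\le\bar\omega+2B+d\le0.02$. Hence
$$|H_j\xi|\ge|q(j)\times\xi|-0.02\qquad(j\ge1).$$

Suppose first that $j_*\ge2$. Since $j_*$ is the first crossing, $0.48\le|q(j_*)-q(1)|\le0.54$. This gives $|q(1)\times q(j_*)|\ge0.46$. Splitting $q(1)$ into components along and normal to $\xi$ shows that
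$$|q(1)\times q(j_*)|\le|q(1)\times\xi|+|q(j_*)\times\xi| .$$
Thus $|H_1\xi|+|H_{j_*}\xi|\ge0.42$.

Suppose next that $j_*=1$. Every $t\in[0,n]$ is within distance $1$ of an integer in $[1,n-1]$, so $|q(t)-q(1)|\le0.54$. Since $H_0$ is an average of $q^\top$,
$$|H_0\xi|+|H_1\xi|\ge|q(1)^\top\xi|+|q(1)\times\xi|-0.56\ge0.44 .$$
Both lower bounds exceed $1/3$. ∎

## Appendix B: Proof of Lemma 2

We first record two consequences of (12). On any subinterval of an epoch, put
$$\theta=\sup\|E-I\|,\qquad\varepsilon=d+\theta|\beta|,\qquad\vartheta=u_2^\top Eu_1 .$$
Then $|\vartheta|\le\theta$ and $\|\dot E-(\hat R\beta)^\times\|\le\varepsilon$. Using $u_1\times u_2=m$, we obtain
$$|\dot\vartheta-m^\top\hat R\beta|\le\varepsilon,\qquad|r_j-H_j\beta|\le3\varepsilon\quad(j\ge1).\tag{17}$$

Since $E$ and $\beta$ are bounded, we may assume that $n$ exceeds any given constant $c_K$. Let $W\subset[0,k]$ be an interval of length $n$ with integer endpoints, and take $\theta$ over $W$. We have $d\le n^{-2}$, and (8) gives $|Em-m|\le(K+1)/n$ on $W$. Integrating (13) over a subinterval $W'\subset W$ of length $\ell$ yields
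$$\Big|\frac1\ell\int_{W'}(I-E)e_3\Big|\le\frac{2K+2V}\ell+V|\beta|+(V+1)d.\tag{18}$$

*Step 1: $|\beta|\le c_Kn^{-1/2}$.* Let $w=R\beta$. By (12), the derivative of $Em$ differs from $E(w\times m)$ by at most $d$. The function $E(w\times m)$ has Lipschitz constant at most $(|\beta|+d+\bar\omega)|\beta|\le1$. Integrating over a subinterval of length $n^{-1/2}$ that contains a given point of $W$, we obtain
$$|w\times m|\le\eta:=(2K+4)n^{-1/2}\qquad\text{on }W .$$

If $|\beta|\le\eta$, the step is complete. Otherwise $m^\top w$ cannot vanish on $W$, because $|w|=|\beta|$. It therefore has a constant sign. For the constant $\lambda=\pm|\beta|$ of that sign, $|w-\lambda m|\le2\eta$ on $W$.

Since $m\times u_2=-u_1$, equation (12) now gives
$$\Big|\frac d{dt}(Eu_2)+\lambda Eu_1\Big|\le3\eta .$$
Averaging over $W$ yields
$$|\beta|\,\Big|\frac1n\int_WEu_1\Big|\le\frac2n+3\eta\le4\eta .$$
Insert $(I-E)e_3=\kappa u_1-\kappa Eu_1+s(m-Em)$ into (18), with $W'=W$. Since $|\beta|\le2B$,
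$$\kappa\le2BV+\frac{4\eta}{|\beta|}+\frac{c_K}n .$$
By (5), for large $n$ this implies $|\beta|\le8\eta/(\kappa-2BV)$.

*Step 2: the attitude error.* Given $t\in W$, choose $W'\ni t$ of length $\ell=\min\{n,|\beta|^{-1/2}\}$. On $W'$ the matrix $E$ varies by at most $\ell(|\beta|+d)\le|\beta|^{1/2}+1/n$. Thus (18) bounds $|(I-E(t))e_3|$, and (1) gives
$$\theta\le c_K\big(|\beta|^{1/2}+1/n\big).\tag{19}$$
By Step 1, $\theta\le c_Kn^{-1/4}$.

*Step 3: the final bounds.* For large $n$, Lemma 1 applies on $W$. Use it with the uniform density. By (17) and (8),
$$|H_0\beta|\le2\theta/n+\varepsilon,\qquad|H_j\beta|\le K/n^2+3\varepsilon\quad(j\ge1).$$
Therefore
$$|\beta|\le6\theta/n+6K/n^2+21(d+\theta|\beta|).$$
For large $n$ we have $21\theta\le1/2$, and (19) gives $|\beta|\le c_K(|\beta|^{1/2}/n+1/n^2)$. Hence $|\beta|\le c_K/n^2$, and then $\theta\le c_K/n$ by (19).

The intervals $W$ cover $[0,k]$. The bound extends to age $k+1$ because $\|\dot E\|\le c_K/n^2$. ∎

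## Appendix C: Proof of Lemma 3

*(a)* We have $|\beta|+d\le2N^{-2}$, so $E$ varies by at most $2/N$ during the alignment. Integrating (13) gives
$$e_3-\nu(N)/N=E(N)e_3+O(1/N).$$
Since $\hat R^\top E=R^\top$, inequality (2) shows that (9) has error $O(1/N)$.

*(b)* The test was passed at age $\tau-1$. Let $n=\min\{\tau-1,M\}$ and take $\theta$ over $[0,\tau]$. Lemma 2 gives $\theta\le c_K/n$ and $|\beta|\le c_K/n^2$. For large $N$, Lemma 1 applies, so $H$ has full column rank and $\|H^\dagger\|\le6$.

Suppose that $\tau\le M$. If $N$ is large in terms of $K$, then
$$\varepsilon\le2/\tau^2,\qquad\theta^2\le1/\tau,\qquad\tau(|\beta|+d)\le1.\tag{20}$$
The rest of this case uses only (20) and the bound on $H^\dagger$, so its constants do not depend on $K$.

Take the $u_2$-component of (13). Since $u_2^\top e_3=0$ and $u_2^\top Ee_3=s\,u_2^\top Em+\kappa\vartheta$,
$$\dot\chi=\vartheta-\frac1\kappa\frac d{dt}(u_2^\top Ev)+O(|\beta|+d).$$
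By (20) and $|v|\le V$, it follows that
$$\chi(t)=\int_0^t\vartheta+O(1),\qquad0\le t\le\tau.\tag{21}$$
Integration by parts gives the identities
$$\frac6{\tau^2}\int_0^\tau\vartheta-\frac{12}{\tau^3}\int_0^\tau(\tau-t)\vartheta\,dt=\int_0^\tau\varrho\dot\vartheta\,dt,\qquad\vartheta(\tau)=\frac1\tau\int_0^\tau(\vartheta+t\dot\vartheta)\,dt .$$
The first identity, with (17) and (21), shows that $r_0=H_0\beta+O(\tau^{-2})$. By (17) the other rows satisfy the same estimate, so $\hat\beta=\beta+O(\tau^{-2})$. The second identity then gives $\hat\vartheta=\vartheta(\tau)+O(1/\tau)$.

At age $\tau$, define $\psi$ by $\psi^\times=(E-E^\top)/2$. Then $|\psi|\le\theta$. Since $E+E^\top-2I=-(E-I)^\top(E-I)$, we also have $\|E-I-\psi^\times\|\le\theta^2/2$. Consequently
$$\vartheta(\tau)=m^\top\psi+O(\theta^2),\qquad m\times\mu(\tau)=\psi-(m^\top\psi)m+O(\theta^2+d),$$
and so $\hat\psi=\psi+O(1/\tau)$. The attitude error after (11) is
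$$\|E-\exp(\hat\psi^\times)\|\le\theta^2+|\psi-\hat\psi|=O(1/\tau).$$
The projection in (11) does not increase the distance to $b$, so the new bias error is $O(\tau^{-2})$. Choose $\Gamma\ge1$ larger than the constants obtained here and in (a).

Suppose now that $\tau>M$, so that $n=M$. Since $u_2^\top m=0$, the test gives $|\chi|\le2K/\kappa$ on $[0,\tau-1]$. The last unit interval adds $O(1)$. The test also bounds $r_1$ and $r_{j_*}$, because $j_*\le\tau-1$. Hence $|r|\le c_K/\tau^2$, and (10) gives
$$|\hat\beta|\le c_K/\tau^2,\qquad|\hat\psi|\le c_K/\tau+\theta+d .$$
The errors after the update are therefore at most $c_1/M$ and $c_1/M^2$, for some $c_1\ge1$ of type $c_K$. The new estimate is $(M/c_1)$-accurate.

*(c)* We have $d\le\ell^{-2}$, so $\|\dot E\|\le2\Gamma/\ell^2$. As long as the epoch lasts and its age is at most $2\ell$, this gives $\|E-I\|\le5\Gamma/\ell$. By (12) and (13), on $[0,k]$ with $k\le2\ell$,
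$$|\nu|\le(12+6V)\Gamma,\qquad k|\mu-m|\le12\Gamma,\qquad k^2|r_j|\le4\ell^2(|\beta|+3d)\le16\Gamma .$$
The test is thus passed at every integer age $k\le2\ell$. ∎

## Appendix D: Proof of Lemma 4

Let $a_{\mathcal I}=Ra$. With $w=R\xi_3$, the system $\dot\xi=A^\star\xi$ reads
$$\dot\xi_1=\xi_2,\quad\dot\xi_2=a_{\mathcal I}^\top w,\quad\dot w=(R\xi_5)\times e_3,\quad\dot\xi_4=\xi_5\times R^\top m,\quad\dot\xi_5=0,\tag{22}$$
and its outputs are $\xi_1$ and $\xi_4$. Uniform observability of (6), applied to solutions with $\xi_1(t)=\xi_2(t)=0$, gives
$$\int_t^{t+\delta}\Big(\int_t^\sigma(\sigma-\sigma')\,p^\top a_{\mathcal I}(\sigma')\,d\sigma'\Big)^2d\sigma\ge\bar\mu|p|^2\tag{23}$$
for all $t\ge0$ and $p\in\mathbb R^3$.

Suppose that (22) is not UO. Then, for each integer $n$, there are a time $t_n$ and a solution with unit norm at $t_n$ whose output energy on $[t_n,t_n+n]$ is at most $1/n$. Shift $t_n$ to zero. Along a subsequence, the initial vectors converge, the attitudes converge locally uniformly, and the functions $a_{\mathcal I}$ converge weak-$*$ in $L^\infty$. The solutions then converge locally uniformly.

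Keep the same notation for the limits. They satisfy (22) and (23), the initial vector has unit norm, and $\xi_1$ and $\xi_4$ vanish on $[0,\infty)$.

From $\xi_4\equiv0$ we get $R\xi_5=\lambda m$. The scalar $\lambda$ is continuous with constant modulus, so it is constant. Hence $w=w(0)+\lambda\kappa t\,u_2$.

From $\xi_1\equiv0$ we get $\xi_2\equiv0$ and $a_{\mathcal I}^\top w=0$ almost everywhere. If $\lambda\ne0$, then
$$|u_2^\top a_{\mathcal I}(t)|\le\frac{\bar a|w(0)|}{|\lambda|\kappa t}$$
almost everywhere, which contradicts (23) for $p=u_2$ and large $t$. Thus $\lambda=0$ and $\xi_5=0$. Now (23) with $p=w(0)$ gives $w(0)=0$. The initial vector is zero, a contradiction. ∎

## Appendix E: Proof of Theorem 1

Take $K\ge(16+6V)\Gamma$, and take $N$ as required by Lemma 3. One more lower bound on $N$ is imposed in the proof of (iii).

*(i)* The attitude and bias errors of (15) are always bounded by $2$ and $2B+N$. If $M<c_1N$, then $d$ is bounded below, and their claimed estimates hold for large $\bar c$. Assume therefore that $M\ge c_1N$.

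An epoch shorter than $N$ and the alignment after it together last less than $2N$. Among the first $J$ candidates, one is within $N^{-2}$ of $b$. By Lemma 3(a) and (c), the first epoch of length at least $N$ therefore starts at some time $t_0\le2NJ$.

Consider a later epoch whose predecessor has length $\tau'\ge N$. By Lemma 3(b), it starts from an $\ell$-accurate estimate, where $\ell=\tau'$ if $\tau'\le M$ and $\ell=M/c_1$ otherwise. In both cases $N\le\ell\le M$, so its length exceeds $2\ell$. By induction, no alignment occurs after $t_0$.

Let $\alpha$ be the current age in such an epoch. The epoch passes the test at age $\lfloor\max\{2\ell,\alpha\}\rfloor$, and $\ell\ge\min\{\tau',M\}/c_1$. Lemma 2 gives
$$\|E-I\|\le\frac{c_2}{\min\{L,M\}},\qquad|\beta|\le\frac{c_2}{\min\{L,M\}^2},\tag{24}$$
with $c_2$ of type $c_K$. In the epoch starting at $t_0$ we have $L=\alpha$ once $\alpha\ge N$, and Lemma 2 gives the same bounds. Thus (24) holds for all $t\ge t_0+N$.

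Next we bound $L$ from below. If all epochs completed since $t_0$ have length at most $M$, each is more than twice as long as the one before. In that case $t-t_0\le3L$. If one of them is longer than $M$, all later ones are longer than $M/c_1$, and so $L\ge M/c_1$. Since $1/M\le2\sqrt d$,
$$\frac1{\min\{L,M\}}\le\frac3{t-t_0}+2c_1\sqrt d.\tag{25}$$

By (15), the output errors satisfy (24) with $c_2+N$ in place of $c_2$. Together with (25) and $t_0\le2NJ$, this proves the attitude and bias estimates.

The error of (16) obeys a linear time-invariant system with a double pole at $-1$. Its input is bounded by $\bar a\|R^o-R\|+4d$. Variation of constants gives the estimate for $e_h$.

*Error equation of the second stage.* Let $d=0$, so that $M=\infty$, and put $\tilde x=x-\check x$. Whenever $|\beta|\le1/L$,
$$\dot{\tilde x}=(A-PC^\top C)\tilde x+\Delta,\qquad|\Delta|\le\big(|z-\hat z|+1/L\big)|\tilde x|.\tag{26}$$
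Indeed, with $\check\beta=\operatorname{sat}_{1/L}(\check b-\hat b)$, the only nonzero block of $\Delta$ is
$$(\beta-\check\beta)\times(z-\hat z)+\check\beta\times(z-\check z),$$
and $|\beta-\check\beta|\le|b-\check b|$ because the projection is nonexpansive.

*(ii)* Fix $t_1\ge1$. If the initial errors are small, the initial estimate is $\ell$-accurate with $\ell\ge N$ as large as we wish. Then $t_0=0$, every epoch is longer than $2\ell$, and $L\ge t/3$. By Lemma 2, the first-stage errors never exceed $c_K/\ell$. For $t\ge t_1$, the attitude and bias errors of (15) are therefore at most $c_K/\ell+3N/t_1$.

On $[0,t_1]$ we have $L\le t_1$, so (26) holds if $\ell$ is large. Gronwall's inequality bounds $|\tilde x|$ there by $|\tilde x(0)|$ times a constant independent of the initial errors. By (2), the error of $\check R$ is bounded in the same way. Choosing first $t_1$ large and then the initial errors small proves the claim for attitude and bias. The claim for $e_h$ follows from the stability of (16).

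*(iii)* By (24) and (25), $L\to\infty$, $\hat z-z\to0$, and eventually $|\beta|\le1/L$. Hence $A-A^\star\to0$, and (26) eventually holds with $|\Delta|=o(1)|\tilde x|$.

On windows of fixed length, the transition matrices of $A$ and $A^\star$ differ by $o(1)$. By Lemma 4, $(A,C)$ is therefore UO from some time on, and $p_1I\le P\le p_2I$ from that time on. The function $\mathcal V=\tilde x^\top P^{-1}\tilde x$ satisfies
$$\dot{\mathcal V}\le-|P^{-1}\tilde x|^2+2|P^{-1}\tilde x||\Delta|\le-\frac{\mathcal V}{2p_2}$$
for large $t$. Thus $\tilde x$ converges to zero exponentially, and so does $\check R-R$ by (2).

Choose $N\ge2c_2$. Since $L\le\max\{1,t\}$, (24) shows that the first alternative in (15) holds for all large $t$. The attitude and bias errors of the output therefore decay exponentially, and so does the error of (16). ∎

## Appendix F: Proof of Theorem 2

*(i)* Let
$$R^\pm=\exp(\pm Bt\,m^\times),\qquad b^\pm=\mp Bm,\qquad z^\pm=(R^\pm)^\top e_3 .$$
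Both gyroscopes read zero, and both magnetometers read $m$. Give both vehicles the specific force $a=-(z^++z^--sm)$. Since $R^\pm z^\mp=(R^\pm)^2e_3$,
$$R^\pm a+e_3=-\kappa\big(\cos(2Bt)\,u_1\pm\sin(2Bt)\,u_2\big).$$
In particular $|a|\le2$. The velocities
$$v^\pm=\frac\kappa{2B}\big(-\sin(2Bt)\,u_1\pm\cos(2Bt)\,u_2\big)$$
satisfy the dynamics and have norm $\kappa/(2B)\le V$. Their vertical components agree because $u_2$ is horizontal. With equal initial altitudes, the barometer readings agree too.

If $2BV>\kappa$, add $\epsilon\cos(Bt)\,m$ to $a$ and $(\epsilon/B)\sin(Bt)\,m$ to both velocities. For small $\epsilon>0$, the flights remain admissible and indistinguishable. The functions $1$, $\cos Bt$, $\cos2Bt$ and $\sin2Bt$ are linearly independent. Hence $p^\top R^\pm a$ vanishes over a period only if $p$ is orthogonal to $u_1$, $u_2$ and $m$, that is, only if $p=0$. In the coordinates $(\xi_1,\xi_2,R^\pm\xi_3)$, system (6) is periodic and observable over each period. It is therefore UO.

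*(ii)* Let $0<\epsilon\le B$ with $\sqrt{V\epsilon}\le\pi/4$. For $0\le\sigma\le\sqrt{V/\epsilon}$, put $R^\pm(\sigma)=\exp(\pm\epsilon\sigma m^\times)$. Let $2\gamma$ be the angle between $z^+$ and $z^-$, so that $\gamma\le\epsilon\sigma$. Give both vehicles the specific force
$$a=-\frac{z^++z^-}{2\cos^2\gamma}.$$
Then $a^\top z^\pm=-1$ and $|a|=1/\cos\gamma\le\sqrt2$. Both accelerations are horizontal, with norm $\tan\gamma\le2\epsilon\sigma$. Starting from rest at the same altitude, the vehicles keep that altitude, and their speeds do not exceed $V$.

The accelerometer, magnetometer and barometer readings agree throughout this maneuver. At its end,
$$\|R^+-R^-\|=2\sin\sqrt{V\epsilon}.$$
Each flight is then continued with constant attitude and velocity. When two flights give the same data on $[0,t]$, any estimate at time $t$ misses one of them by at least half their distance. We apply this to three pairs.

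1. Take $\epsilon=V/t^2$, $b^\pm=\mp\epsilon m$ and no noise. The maneuver occupies $[0,t]$ and both gyroscopes read zero. The worst-case attitude and bias errors are at least $\sin(V/t)$ and $V/t^2$.
2. If $d\ge V/t^2$, take $\epsilon=d$ and $b^\pm=0$. Let the vehicles rest with $R^\pm=I$ and then perform the maneuver so that it ends at time $t$, with $n_\omega^\pm=\mp dm$ during the maneuver only. The worst-case attitude error is at least $\sin\sqrt{Vd}$. If $d<V/t^2$, the first pair already gives this bound.
3. Keep both vehicles at rest with the same attitude, $b^\pm=\pm dm$ and $n_\omega^\pm=\mp dm$. The worst-case bias error is at least $d$.

For large $t$ and small $d$, all these flights are admissible, and the three bounds give the claim. ∎
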